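\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On the $L^2$ approximation rates of selective state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the mean square error of a selective state space model can decrease with its number of states. The target is any square integrable, causal and time invariant function of i.i.d.\ tokens. We solve a Lyapunov equation in which eigenvalues are soft thresholded at a level $\lambda$. The mass removed by thresholding equals, within a factor of two, the least possible value of the error plus $\lambda$ times the number of states. This gives matching direct and inverse approximation theorems with no assumption on linearity, smoothness or memory. As applications, we find the optimal rates for emulating smooth recurrent networks and for associative recall.
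\end{abstract}

\section{Introduction}

This paper determines how many states a selective state space model needs in order to approximate a given nonlinear stationary process. Such a model updates its state by an affine map that depends on the current token. Recurrences of this kind are used in Mamba \cite{GuDao}, DeltaNet \cite{Yang} and input switched affine networks \cite{Foerster}. The state is all that the model retains of the past, so its dimension is the basic resource to account for.

An approximation theory for a sequence model has three parts \cite{Survey}. A density theorem says that the error tends to zero. A direct, or Jackson, theorem gives a condition on the target that is sufficient for a given rate. An inverse, or Bernstein, theorem gives a necessary condition. Density is well understood for recurrent models. But to our knowledge, direct and inverse theorems that match are available only for linear targets. It has remained open to say which nonlinear targets a recurrent model can approximate at a given rate.

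We answer this question for selective models with i.i.d.\ inputs. Let $e_k$ be the least mean square error with $k$ states. From the target we form a covariance operator $\rho$, and from the input distribution a map $\Phi$ that moves one step into the past. We then solve
\begin{equation}\label{eq:main}
\Gamma=\rho+\Phi\big((\Gamma-\lambda)_+\big)
\end{equation}
and set
\begin{equation}\label{eq:Mw}
M(\lambda)=\tr\min(\Gamma,\lambda),\quad
w_k=\sup_{\lambda>0}\,[M(\lambda)-\lambda k].
\end{equation}
Theorems \ref{thm:main} and \ref{thm:rates} show that every square integrable target satisfies
\[
\tfrac12 e_{2k}\le w_k\le e_k\le (k+1)w_k .
\]
Thus $w_k$ decides every polynomial rate, and it also gives the exact constant in the exponent of an exponential rate. For instance, $e_k=O(k^{-a})$ if and only if $M(\lambda)=O(\lambda^{a/(1+a)})$. Theorem \ref{thm:iteration} shows that one may iterate \eqref{eq:main} instead of solving it.

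Section \ref{sec:size} contains the applications. Letting the gates depend on the position saves at most a factor of two in states and in error. Selection saves nothing on linear targets. A $d$-dimensional recurrent network with $s$ times differentiable responses can be emulated for all time with error $O(k^{-2s/d})$, and this rate is optimal. Finally, we solve \eqref{eq:main} in closed form for a family of recall tasks (Table \ref{table:recall}). These tasks exhibit every polynomial rate while having the same Hankel singular values.

Our model has one layer, and its readout is affine in the state. We count states and leave the gates unrestricted. The lower bounds therefore cover diagonal and other structured transitions, while the upper bounds use dense ones.

\section{Literature Review}

For a scalar linear target and a linear model, the problem is rational approximation in the Hardy space $H^2$. Pekarskii \cite{Pekarskii} described the corresponding approximation classes by Besov spaces, following Peller's solution in the Hankel norm \cite{Peller}. In machine learning, Li, Han, E and Li \cite{LHEL} proved direct and inverse theorems for linear recurrent networks. More recent work treats the pure delay \cite{FOB} and power law kernels \cite{Song}. These arguments need a convolution kernel, which a nonlinear target does not have.

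For nonlinear targets, density theorems for state affine and selective models are given in \cite{GO18,GO20,Cirone}. Upper bounds for reservoir systems are known when the target has an integral representation of Barron type \cite{GGO}. In the other direction, Wang, Li and Li \cite{WLL} show that stable approximation by nonlinear recurrent networks forces memory to decay exponentially. Their condition does not determine a rate in the number of states.

The closest quantitative results concern weighted automata and tensor trains. Balle, Panangaden and Precup \cite{BPP} bound the squared $\ell^2$ error of a truncated automaton by the sum of the squares of the discarded Hankel singular values. Oseledets \cite{Oseledets} has a similar bound for tensor trains, whose ratio to the optimum can grow with the length of the sequence. In our notation, the squared Hankel singular values are the eigenvalues of
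\[
W=\sum_{n\ge0}\Phi^n(\rho),
\]
which formally solves \eqref{eq:main} with $\lambda=0$. Write $\tail_k$ for the sum of all but the $k$ largest eigenvalues. The classical upper estimate then corresponds to $\tail_k W$, and the elementary lower estimate is $\tail_k\rho$. The upper estimate charges a forgotten feature again at every step during which it should have been stored. It is infinite in Example \ref{ex:recall} whenever there are infinitely many keys. Thresholding removes this repeated charge.

Several of our ingredients have precedents. The expression $\tr\min(\Gamma,\lambda)$ is the reverse water-filling of rate distortion theory \cite{CT}. When all the operators commute, \eqref{eq:main} is a form of Lindley's equation \cite{Lindley} and of the divisible sandpile \cite{LP}. Repeated soft thresholding of a spectrum is used in matrix sketching \cite{Liberty} and in tensor computations \cite{BS}. Nested subspaces chosen from reduced covariances go back to White \cite{White}. Paying for both size and error with one dual solution is familiar from prize collecting problems \cite{GW}.

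We compare a model with a process by driving both with the same innovations, as Ganesh, Bose and Rajagopalan \cite{GBR} do for ARMA models. Theorem \ref{thm:nohelp}(b) uses their observation that projecting a model onto the linear span of the true innovations cannot increase this distance.

\section{Preliminaries}

Let $(X_t)_{t\in\mathbb Z}$ be independent tokens with a common law $\mu$ on a standard Borel space $\mathcal X$. The history $\omega_t=(X_t,X_{t-1},\dots)$ takes values in $\Omega=\mathcal X^{\mathbb N}$, which carries the product measure. A \emph{target} is a process $Y_t=F(\omega_t)$ with $F\in L^2(\Omega;\R^q)$.

A \emph{model with $k$ states} consists of measurable gates $A,b,C,g$ on $\mathcal X$ and a measurable state $h_t=h(\omega_t)\in\R^k$ such that, almost surely,
\begin{equation}\label{eq:model}
\begin{aligned}
h_t&=A(X_t)h_{t-1}+b(X_t),\\
\hat Y_t&=C(X_t)h_{t-1}+g(X_t).
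\end{aligned}
\end{equation}
A readout from $h_t$ is a special case. We do not assume that the gates or the state are integrable. Define
\[
e_k=\inf\E\|Y_t-\hat Y_t\|^2,\qquad
\cC(\lambda)=\min_{k\ge0}\,(e_k+\lambda k),
\]
where the infimum is over models with $k$ states, and $\lambda>0$ is the price of one state.

Let $\cH$ be the real Hilbert space of mean zero functions in $L^2(\Omega)$. Let $\cG=L^2(\mu)$, and let $\cG_0$ be its mean zero subspace. Separating the newest token $x$ from the rest of the history, we write any $\varphi\in L^2(\Omega)$ as
\[
\varphi(x,\omega)=\bar\varphi(x)+\varphi_x(\omega),\qquad \varphi_x\in\cH .
\]
We call $\varphi_x$ a \emph{slice} of $\varphi$. This gives the orthogonal decomposition
\begin{equation}\label{eq:split}
\cH=\cG_0\oplus(\cG\otimes\cH).
\end{equation}

For a bounded operator $D$ on $\cH$, put $\Phi^*(D)=0\oplus(I\otimes D)$ with respect to \eqref{eq:split}. Define $\Phi$ on trace class operators by $\tr(D\,\Phi(T))=\tr(\Phi^*(D)\,T)$. Both maps preserve positivity, and $\Phi$ is a contraction in trace norm. On rank one operators,
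\[
\Phi(\varphi\varphi^*)=\int\varphi_x\varphi_x^*\,d\mu(x).
\]
The target enters through the slices of its coordinates $F^i$:
\[
\rho=\sum_{i=1}^q\int F^i_x\,(F^i_x)^*\,d\mu(x).
\]

Let $\Pi_n$ be conditional expectation given the newest $n$ tokens, acting on $\cH$. Then $\Pi_0=0$ and $\Pi_{n+1}=I\oplus(I\otimes\Pi_n)$, so $(\Phi^*)^n(I)=I-\Pi_n$. By martingale convergence, $\Pi_n\to I$ strongly. Hence $\tr\Phi^n(T)\to0$ for every trace class $T$. In particular the \emph{memory function}
\[
m(n)=\tr\Phi^n(\rho)=\E\big\|Y_0-\E[Y_0\mid X_0,\dots,X_{-n}]\big\|^2
\]
tends to zero, possibly very slowly.

The operators $(\Gamma-\lambda)_+$ and $\min(\Gamma,\lambda)$ are defined by applying these functions to the eigenvalues of $\Gamma$. We write $P_K$ for the orthogonal projection onto $K$, and $D_K=I-P_K$. We need one fixed point theorem, which contains Schauder's theorem for continuous maps.

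\begin{theorem}[Kakutani--Fan--Glicksberg \cite{Glicksberg}]\label{thm:fixed}
Let $\cZ$ be a nonempty compact convex subset of a Hausdorff locally convex space. Suppose $\mathcal T$ assigns a nonempty convex subset of $\cZ$ to each point of $\cZ$, and has a closed graph. Then $z\in\mathcal T(z)$ for some $z\in\cZ$.
\end{theorem}

\section{A Water-Filling Formula}\label{sec:formula}

We first replace a model by the space of features that it stores. For a finite dimensional $K\subset\cH$, let
\[
\widetilde K=\cG_0\oplus(\cG\otimes K).
\]
These are the functions whose slices lie in $K$, and so they are the features available after one update. The projection onto the orthogonal complement of $\widetilde K$ is $\Phi^*(D_K)$. Therefore
\begin{equation}\label{eq:nested}
K'\subset\widetilde K\iff D_{K'}\ge\Phi^*(D_K).
\end{equation}
We call $K$ \emph{recurrent} if $K\subset\widetilde K$.

\begin{lemma}\label{lem:subspace}
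The error $e_k$ is the infimum of $\tr(D_K\rho)$ over recurrent subspaces $K$ of dimension at most $k$.
\end{lemma}
\begin{proof}
Take a model with finite error. Let $K$ consist of the functions in the span of $1,h^1,\dots,h^k$ that are square integrable and have mean zero. Then $\dim K\le k$. Let $\varphi$ be an element of $K$ or a coordinate of the output. For almost every $x$, the function $\varphi(x,\cdot)$ lies in that span by \eqref{eq:model}, and it is square integrable by Fubini's theorem. Thus $\varphi_x\in K$. So $K$ is recurrent, and the error is at least
\[
\sum_i\int\|D_KF^i_x\|^2\,d\mu(x)=\tr(D_K\rho).
\]

Conversely, let $h^1,h^2,\dots$ be an orthonormal basis of a recurrent $K$. The gates
\[
A_{ij}(x)=\langle h^i_x,h^j\rangle,\qquad C_{ij}(x)=\langle F^i_x,h^j\rangle,
\]
with $b=\bar h$ and $g=\bar F$, define a model with error $\tr(D_K\rho)$.
\end{proof}

The model built in this proof is stable in mean square, since
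\[
\E\|A(X_n)\cdots A(X_1)\|_{\mathrm F}^2=\tr\Phi^n(P_K)\to0 .
\]
It may therefore be started from the zero state.

Equation \eqref{eq:main} will single out a space $V$ of features worth storing, but $V$ need not be recurrent. The next lemma supplies a recurrent substitute of no larger dimension. One may think of $D$ as measuring the error of the substitute. The lemma says that, for features in $V$, compressing the state after an update adds no error.

\begin{lemma}\label{lem:substitute}
For every subspace $V\subset\cH$ of finite dimension $k$, there are a recurrent subspace $K$ with $\dim K\le k$ and an operator $D$ such that
\[
D_K\le D\le I,\qquad Dv=\Phi^*(D)v\quad(v\in V).
\]
\end{lemma}
\begin{proof}
For $k=0$, take $K=0$ and $D=I$. Otherwise let $\mathcal E=\cG_0\oplus(\cG\otimes\R^k)$, and let $\cZ$ be the set of linear contractions $Z:\R^k\to\mathcal E$. In the weak topology, $\cZ$ is compact, convex and metrizable. Convergence in $\cZ$ is the same as strong convergence of the adjoints. For $U:\R^k\to\cH$, write $\widetilde U=I\oplus(I\otimes U)$, which maps $\mathcal E$ to $\cH$.

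Given $Z\in\cZ$, define contractions by $U_0=0$ and $U_{n+1}=\widetilde U_nZ$. The recursion for $\Pi_n$ shows by induction that $\Pi_nU_l=U_n$ for $l\ge n$. So the columns of $U_n$ are martingales bounded in $L^2$. Their limits define a contraction $U=U(Z)$ with
\[
U=\widetilde UZ,\qquad \Pi_nU=U_n .
\]

We claim that $U^*$ is strongly continuous in $Z$. Strong convergence of contractions is preserved by products and by tensoring with the identity. Since $U_{n+1}^*=Z^*\widetilde U_n^*$, each $U_n^*$ is strongly continuous in $Z$. Moreover,
\[
\|U^*\varphi-U_n^*\varphi\|\le\|(I-\Pi_n)\varphi\|\to0
\]
uniformly in $Z$. This proves the claim, and it follows that $\widetilde U^*$ is strongly continuous too.

Let $\iota:\R^k\to\cH$ be an isometry onto $V$, and put $B(Z)=\widetilde U^*\iota$. This operator is norm continuous in $Z$. Let $\mathcal T(Z)$ be the set of $Z'\in\cZ$ that maximize $\tr(Z'^*B(Z))$. It is nonempty and convex, and the norm continuity of $B$ makes the graph of $\mathcal T$ closed. Theorem \ref{thm:fixed} gives a point $Z\in\mathcal T(Z)$.

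Take a singular value decomposition $B(Z)=\sum_is_iy_iz_i^*$ with all $s_i>0$. The maximum is $\sum_is_i$, so $\langle Zz_i,y_i\rangle=1$ for each $i$. As $Z$ is a contraction, $Zz_i=y_i$ and $Z^*y_i=z_i$. Hence
\begin{equation}\label{eq:kill}
(I-ZZ^*)\widetilde U^*\iota=0 .
\end{equation}

Let $K$ be the range of $U$, and let $D=I-UU^*$. The identity $U=\widetilde UZ$ shows that $K$ is recurrent, and $\|U\|\le1$ gives $D_K\le D\le I$. Finally, $\Phi^*(D)=I-\widetilde U\widetilde U^*$, so
\[
D-\Phi^*(D)=\widetilde U(I-ZZ^*)\widetilde U^* .
\]
This vanishes on $V$ by \eqref{eq:kill}.
\end{proof}

The series defining $W$ can diverge. The thresholded equation, in contrast, can be solved for every target.

\begin{theorem}\label{thm:exist}
For every target and every $\lambda>0$, equation \eqref{eq:main} has a positive semidefinite trace class solution $\Gamma$. It can be chosen so that $\Gamma\le W_\theta:=\sum_{n\ge0}\theta^n\Phi^n(\rho)$ for some $\theta\in(0,1)$.
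\end{theorem}
\begin{proof}
Since $m(n)\to0$, we can choose $\theta$ with
\[
(1-\theta)\tr W_\theta=(1-\theta)\sum_n\theta^nm(n)\le\lambda .
\]
The set $\mathcal I=\{\Gamma:0\le\Gamma\le W_\theta\}$ is convex and closed in trace norm. For a finite dimensional $K$ and $\Gamma\in\mathcal I$, the Cauchy--Schwarz inequality gives
\[
\|\Gamma-P_K\Gamma P_K\|_1\le2\sqrt{\tr(D_KW_\theta)\tr W_\theta}.
\]
The right side can be made arbitrarily small, so $\mathcal I$ is compact.

Each eigenvalue $\gamma$ of $\Gamma\in\mathcal I$ is at most $\lambda/(1-\theta)$, and so satisfies $(\gamma-\lambda)_+\le\theta\gamma$. Thus $(\Gamma-\lambda)_+\le\theta\Gamma\le\theta W_\theta$, and
\[
0\le\rho+\Phi\big((\Gamma-\lambda)_+\big)\le\rho+\theta\Phi(W_\theta)=W_\theta .
\]
The map $\Gamma\mapsto(\Gamma-\lambda)_+$ sends $\mathcal I$ into itself and is continuous in operator norm. On the compact set $\mathcal I$, that norm and the trace norm give the same topology. So the right side of \eqref{eq:main} is a continuous self-map of $\mathcal I$, and Theorem \ref{thm:fixed} applies.
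\end{proof}

We do not need uniqueness. For each $\lambda$, fix any positive semidefinite trace class solution, and define $M(\lambda)$ and $w_k$ by \eqref{eq:Mw}. We can now state the main result.

\begin{theorem}\label{thm:main}
For every target and every $\lambda>0$,
\[
M(\lambda)\le\cC(\lambda)\le2M(\lambda).
\]
More precisely, let $k$ be the number of eigenvalues of $\Gamma$ above $\lambda$. Then $\lambda k\le M(\lambda)$, and some model with at most $k$ states has error at most $M(\lambda)$.
\end{theorem}
\begin{proof}
Put $\Lambda=(\Gamma-\lambda)_+$ and $S=\min(\Gamma,\lambda)$. Then $0\le S\le\lambda I$, and \eqref{eq:main} reads $\rho=S+\Lambda-\Phi(\Lambda)$. For every bounded $D$ we therefore have
\begin{equation}\label{eq:identity}
\tr(D\rho)=\tr(DS)+\tr\big((D-\Phi^*(D))\Lambda\big).
\end{equation}

Suppose $D\ge\Phi^*(D)$, and $I-D$ is positive semidefinite of finite rank. The last term of \eqref{eq:identity} is then nonnegative, while $\tr(DS)\ge\tr S-\lambda\tr(I-D)$. Hence
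\begin{equation}\label{eq:lower}
M(\lambda)\le\tr(D\rho)+\lambda\tr(I-D).
\end{equation}
By \eqref{eq:nested}, this applies to $D_K$ for every recurrent $K$. Lemma \ref{lem:subspace} now gives $M(\lambda)\le\cC(\lambda)$.

For the other direction, let $V$ be the range of $\Lambda$. It has dimension $k$, and $S$ equals $\lambda I$ on it, so $\lambda k\le M(\lambda)$. Take $K$ and $D$ from Lemma \ref{lem:substitute}. The last term of \eqref{eq:identity} vanishes, and
\[
\tr(D_K\rho)\le\tr(D\rho)=\tr(DS)\le M(\lambda).
\]
The proof of Lemma \ref{lem:subspace} turns $K$ into the required model.
\end{proof}

The direct and inverse theorems follow by choosing the price $\lambda$.

\begin{theorem}\label{thm:rates}
For every target and every $k\ge1$,
\[
\tfrac12e_{2k}\le w_k\le e_k\le(k+1)w_k .
\]
Consequently, the following hold for each $a>0$.
\begin{enumerate}
\item[(a)] $e_k=O(k^{-a})$ if and only if $M(\lambda)=O(\lambda^{a/(1+a)})$ as $\lambda\to0$.
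\item[(b)] $\limsup_k k^{-a}\log e_k=\limsup_k k^{-a}\log w_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} gives $M(\lambda)-\lambda k\le e_k$, so $w_k\le e_k$. Also $w_k\ge0$. Take any $\varepsilon>w_k$, so that $M(\lambda)<\varepsilon+\lambda k$ for all $\lambda$. With $\lambda=\varepsilon/k$, the model of Theorem \ref{thm:main} has fewer than $2k$ states and error below $2\varepsilon$. With $\lambda=\varepsilon$, it has fewer than $k+1$ states and error below $(k+1)\varepsilon$. Letting $\varepsilon$ decrease to $w_k$ proves the inequalities, and (b) follows.

If $e_k=O(k^{-a})$, use $M(\lambda)\le e_k+\lambda k$ with $k=\lceil\lambda^{-1/(1+a)}\rceil$. Conversely, suppose $M(\lambda)\le c\lambda^{a/(1+a)}$ for small $\lambda$. For large $k$, take $\lambda=(c/k)^{1+a}$. Then $M(\lambda)\le\lambda k$, and Theorem \ref{thm:main} gives $e_k\le\lambda k=c^{1+a}k^{-a}$.
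\end{proof}

\begin{remark*}\normalfont
The factor $2$ in Theorem \ref{thm:main} cannot be lowered below $4/3$. Let a token consist of independent uniform signs $\xi,\eta^1,\dots,\eta^r$. Let $Y_t=f(\omega_{t-1})$, where
\[
f(\omega_t)=\xi_t+r^{-1/2}\sum_i\eta^i_t\eta^i_{t-1}.
\]
For $\lambda=1$, the operator $ff^*+\frac1{2r}\sum_i\eta^i(\eta^i)^*$ solves \eqref{eq:main} and gives $M(1)=3/2$. A unit vector spanning a recurrent line has the form $h=b+A\otimes h$ with $\|b\|,\|A\|\le1$, so $|\langle f,h\rangle|\le1+r^{-1/2}$. Thus $e_0=2$ and $e_1\ge2-(1+r^{-1/2})^2$, and $\cC(1)\to2$ as $r\to\infty$.
\end{remark*}

The lower bound \eqref{eq:lower} also covers subspaces that change with time. Suppose $K_0=0$, and $K_t\subset\widetilde K_{t-1}$ are finite dimensional for $1\le t\le N$. Let $D$ be the average of $D_{K_1},\dots,D_{K_N}$. By \eqref{eq:nested}, and since $D_{K_0}=I\ge D_{K_N}$, we have $D\ge\Phi^*(D)$. Therefore
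\begin{equation}\label{eq:chain}
M(\lambda)\le\frac1N\sum_{t=1}^N\big[\tr(D_{K_t}\rho)+\lambda\dim K_t\big].
\end{equation}
This lets us replace the fixed point by an explicit iteration, whether or not the iteration converges.

\begin{theorem}\label{thm:iteration}
Let $\Lambda_0=0$, and for $n\ge1$ let
\[
\Gamma_n=\rho+\Phi(\Lambda_{n-1}),\qquad\Lambda_n=(\Gamma_n-\lambda)_+ .
\]
Put $M_N=\frac1N\sum_{n=1}^N\tr\min(\Gamma_n,\lambda)$. Then
\[
M_N\le\cC(\lambda)\le4M_N+\frac2N\sum_{n=0}^{N-1}m(n),
\]
and the last term tends to zero as $N\to\infty$.
\end{theorem}
\begin{proof}
With $S_n=\min(\Gamma_n,\lambda)$, we have
\begin{equation}\label{eq:step}
\rho=S_n+\Lambda_n-\Phi(\Lambda_{n-1}).
\end{equation}
For a recurrent $K$, this and \eqref{eq:nested} give
\begin{align*}
\tr(D_K\rho)\ge{}&\tr S_n-\lambda\dim K\\
&+\tr(D_K\Lambda_n)-\tr(D_K\Lambda_{n-1}).
\end{align*}
Averaging over $n$ proves $M_N\le\cC(\lambda)$.

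Next, set $L_{N+1}=0$. For $n=N,\dots,1$, let $L_n$ be the orthogonal projection of the range of $\Lambda_n$ onto $\widetilde L_{n+1}$. Then $\lambda\dim L_n\le\tr S_n$. A vector in the range of $\Lambda_n$ has the same projection onto $L_n$ as onto $\widetilde L_{n+1}$. Hence
\[
a_n:=\tr(D_{L_n}\Lambda_n)=\tr\big(D_{L_{n+1}}\Phi(\Lambda_n)\big).
\]
With $a_0=0$, equation \eqref{eq:step} yields
\[
\tr(D_{L_n}\rho)\le\tr S_n+a_n-a_{n-1}.
\]
Applying \eqref{eq:chain} to $K_t=L_{N+1-t}$, we obtain $M(\lambda)\le2M_N+a_N/N$. Since $\Lambda_n\le\Gamma_n$, induction gives $\Lambda_N\le\sum_{n<N}\Phi^n(\rho)$, and so $a_N\le\sum_{n<N}m(n)$. The bound $\cC(\lambda)\le2M(\lambda)$ and the limit $m(n)\to0$ complete the proof.
\end{proof}

\section{Model Size}\label{sec:size}

We now use these results to count states in specific settings. We begin with two design choices: whether the gates should depend on the position, and whether they should depend on the token.

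\begin{theorem}\label{thm:nohelp}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Consider a recurrence \eqref{eq:model} with $k$ states, a constant initial state $h_0$, and gates that may also depend on $t$. If its mean square error, averaged over $1\le t\le N$, is $\varepsilon$, then $e_{2k}\le2\varepsilon$.
\item[(b)] Let the tokens lie in $\R^p$, with mean zero and identity covariance, and let $Y_t=\sum_{j\ge0}G_jX_{t-j}$ with square summable matrices $G_j$. Then $e_k$ is unchanged if $A,C$ are required to be constant and $b,g$ to be linear.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Set $K_0=0$, and form $K_t$ from $h_{t-1}$ as in the proof of Lemma \ref{lem:subspace}. That proof shows that $K_t\subset\widetilde K_{t-1}$, and that the error at time $t$ is at least $\tr(D_{K_t}\rho)$. By \eqref{eq:chain}, $M(\lambda)\le\varepsilon+\lambda k$ for all $\lambda$. So $w_k\le\varepsilon$, and Theorem \ref{thm:rates} applies.

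(b) By Lemma \ref{lem:subspace}, it is enough to consider models with square integrable gates and a centered, square integrable state. Project \eqref{eq:model} onto the closed linear span of the coordinates of all the tokens. This projection commutes with the time shift and fixes $Y_t$, so it does not increase the error.

The term $(A(X_t)-\E A)h_{t-1}$ is orthogonal to $X_s$ for $s\ne t$, because its first factor is centered and independent of the rest. It is orthogonal to $X_t$ because $h_{t-1}$ is centered. The same holds with $C$ in place of $A$. The projections of $b(X_t)$ and $g(X_t)$ are linear in $X_t$. So the projected state and output form a linear model with matrices $\E A$ and $\E C$.
\end{proof}

Next we ask how many states are needed to replace a recurrence that is nonlinear in its state. Let $z_t=z(\omega_t)\in[0,1]^d$ and a scalar target satisfy
\[
z_t=\Psi(X_t,z_{t-1}),\qquad Y_t=G(X_t,z_{t-1}).
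\]
Substituting $n$ times gives $Y_0=G_n(z_{-n-1})$. Here $G_n$ is a random function on the cube, determined by $X_0,\dots,X_{-n}$. Suppose it is $s\ge1$ times continuously differentiable, and let $|G_n|_s$ be the largest supremum norm among its partial derivatives of order $s$.

\begin{theorem}\label{thm:rnn}
Suppose $R=\sum_{n\ge0}\E|G_n|_s^2$ is finite. There are constants $c,k_0$, depending only on $s$ and $d$, such that
\[
e_k\le cRk^{-2s/d}\qquad(k\ge k_0).
\]
Conversely, for every $k\ge1$ there is such a target with $R=1$ and $e_k\ge c'k^{-2s/d}$, where $c'>0$ depends only on $s$ and $d$.
\end{theorem}
\begin{proof}
Divide the cube into $r^d$ equal cubes. Let $V\subset\cH$ consist of the centered versions of the functions $p(z(\omega))$, where $p$ is a polynomial of degree less than $s$ on each small cube. Then $\dim V\le l:=c_1r^d$, where $c_1=\binom{s-1+d}{d}$.

We have $\Phi^n(\rho)=\E[\varphi\varphi^*]$, where $\varphi$ is the centered version of $\omega\mapsto G_n(z(\omega))$. Taylor's theorem on each small cube gives
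\[
\tr\big(D_V\Phi^n(\rho)\big)\le c_2r^{-2s}\,\E|G_n|_s^2,
\]
with $c_2$ depending only on $s$ and $d$. For the solution in Theorem \ref{thm:exist}, we have $\min(\Gamma,\lambda)\le W_\theta$. Splitting its trace over $V$ and $V^\perp$,
\[
M(\lambda)\le\lambda l+\tr(D_VW_\theta)\le\lambda l+c_2Rr^{-2s}.
\]
Theorem \ref{thm:rates} gives $e_{2l}\le2c_2Rr^{-2s}$. For $k\ge2c_1$, take $r=\lfloor(k/(2c_1))^{1/d}\rfloor$.

For the converse, let $r=\lceil(2k)^{1/d}\rceil$. Let the token consist of a uniform point $z_t$ of the cube and independent uniform signs $\xi_t^i$, indexed by $i\in\{0,\dots,r-1\}^d$. Fix a smooth $\psi$, supported inside the unit cube, with integral zero and $|\psi|_s=1$. Put
\[
Y_t=r^{-s}\sum_i\xi^i_t\,\psi(rz_{t-1}-i).
\]
Then $|G_0|_s=1$ and $G_n$ is constant for $n\ge1$, so $R=1$. The operator $\rho$ has $r^d$ eigenvalues equal to $r^{-2s-d}\|\psi\|_2^2$. By Lemma \ref{lem:subspace}, $e_k\ge\tail_k\rho\ge\frac12r^{-2s}\|\psi\|_2^2$.
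\end{proof}

The hypothesis of Theorem \ref{thm:rnn} concerns only the average response, so individual updates of the network may be expanding. We close with a task for which \eqref{eq:main} can be solved by hand.

\begin{example}\label{ex:recall}
A token consists of a key, equal to $i$ with probability $\pi_i>0$, and an independent uniform sign as its value. Each key has a fixed depth $n_i\ge1$. On seeing key $i$, the model must return the value that came with the $n_i$-th most recent earlier occurrence of that key.

Let $v_{i,l}\in\cH$ be the value at the $l$-th most recent occurrence of key $i$. These functions are orthonormal. Put $P_{i,l}=v_{i,l}v_{i,l}^*$ and $P_{i,0}=0$. Taking slices gives
\[
\rho=\sum_i\pi_iP_{i,n_i},\quad
\Phi(P_{i,l})=(1-\pi_i)P_{i,l}+\pi_iP_{i,l-1}.
\]
Let $u_{i,l}=(\pi_i-(n_i+1-l)\lambda)_+$ for $1\le l\le n_i+1$. With sums over $1\le l\le n_i$, define
\[
\Lambda=\sum_{i,l}\frac{u_{i,l}}{\pi_i}P_{i,l},\qquad
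S=\sum_{i,l}(u_{i,l+1}-u_{i,l})P_{i,l}.
\]
Comparing coefficients shows that $S+\Lambda=\rho+\Phi(\Lambda)$. Each coefficient of $S$ lies in $[0,\lambda]$, and equals $\lambda$ when $u_{i,l}>0$. Hence $\Gamma=S+\Lambda$ solves \eqref{eq:main}, and
\[
M(\lambda)=\sum_i\min(\pi_i,\,n_i\lambda).
\]

Consider the model that stores the last $n_i$ values of each key with $\pi_i>n_i\lambda$, and ignores the other keys. Its error plus $\lambda$ times its size is exactly $M(\lambda)$. By Theorem \ref{thm:main}, no model with the same number of states has smaller error.

A single key of depth $L$ is the pure delay. Here $w_k=1-k/L$ for $k\le L$, a lower bound of the kind proved for linear models in \cite{FOB}. For Zipf frequencies $\pi_i\propto i^{-\alpha}$ with $\alpha>1$, and depths $n_i=\lceil i^\beta\rceil$ with $\beta\ge0$, split the sum at $i\approx\lambda^{-1/(\alpha+\beta)}$. This gives $M(\lambda)\asymp\lambda^{(\alpha-1)/(\alpha+\beta)}$ as $\lambda\to0$, and so
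\[
e_k\asymp w_k\asymp k^{-(\alpha-1)/(1+\beta)} .
\]

Under $\Phi$, the mass $\pi_i$ stays at each level for $1/\pi_i$ steps on average. Thus $W=\sum_{i,l}P_{i,l}$, and every nonzero Hankel singular value equals one, whatever $\alpha$ and $\beta$ may be. No condition on these singular values alone can therefore characterize the rate. Table \ref{table:recall} compares the three estimates.
\end{example}

\begin{table}[t]
\caption{Error estimates for recall. The first row has $1\le k\le L$. The other rows show orders of magnitude.}
\label{table:recall}
\centering
\begin{tabular}{lccc}
\toprule
Task & $\tail_k\rho$ & $w_k$ & $\tail_kW$\\
\midrule
Delay $L$ & $0$ & $1-k/L$ & $L-k$\\
Zipf, depth $1$ & $k^{1-\alpha}$ & $k^{1-\alpha}$ & $\infty$\\
Zipf, depth $\lceil i^\beta\rceil$ & $k^{1-\alpha}$ & $k^{(1-\alpha)/(1+\beta)}$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

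We have characterized the $L^2$ approximation rates of selective state space models for all square integrable stationary causal targets with i.i.d.\ inputs. One thresholded Lyapunov equation gives a lower bound for every model, and a stable model that meets this bound within a factor of two. The factor does not depend on the token space, the output dimension or the memory of the target.

Our results do not cover dependent inputs, several layers, or readouts that are nonlinear in the state. The upper bounds do not restrict the transitions to be diagonal. The best constant in Theorem \ref{thm:main} lies between $4/3$ and $2$, and we have not determined it.

\end{document}
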